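\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\PP{\mathcal{P}}
\def\p{\mathfrak{p}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{The gradient conjecture in tame vector optimization, at finite points and at infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the steepest descent curves of constrained vector optimization problems. For finitely many locally Lipschitz objectives, with all data definable in an o-minimal structure, we prove that every such curve either has finite length or tends to infinity. In both cases its radial projection has finite length. Thus Thom's gradient conjecture extends to these nongradient systems, without convexity or constraint qualifications. Under Lipschitz, boundedness and qualification assumptions at infinity, the limit direction carries Karush--Kuhn--Tucker multipliers. Conversely, every nonpolyhedral semialgebraic ordering cone admits a $C^1$ semialgebraic problem in the plane with a bounded descent curve that does not converge. It also admits problems whose curves spiral to a point or to infinity. Among semialgebraic cones, each of the three convergence properties therefore characterizes the polyhedral ones.
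\end{abstract}

\maketitle

\section{Introduction}

We consider the vector optimization problem
\begin{equation}\label{VP}
\mathrm{Min}_{\R^m_+}\{f(x)\mid x\in\F\},\qquad \F:=\{x\in\Omega\mid g_j(x)\le0,\ j=1,\dots,p\},\tag{VP}
\end{equation}
where $\Omega\subset\R^n$ is closed and the functions $f_1,\dots,f_m,g_1,\dots,g_p$ are locally Lipschitz. A feasible point $x$ is a weak Pareto solution exactly when it solves the minimax problem
\begin{equation}\label{Px}
\min_{y\in\F}\ \max_{1\le i\le m}\big(f_i(y)-f_i(x)\big).\tag{P$_x$}
\end{equation}
The basic way to improve $x$ is to move in the steepest descent direction of \eqref{Px}, recentring the problem as $x$ moves. For smooth objectives and $\F=\R^n$ this gives
\begin{equation}\label{flow}
\dot x=-\operatorname{argmin}\big\{\|\xi\|\;\big|\;\xi\in\mathrm{co}\{\nabla f_1(x),\dots,\nabla f_m(x)\}\big\}.
\end{equation}
This is the continuous form of the method of Fliege and Svaiter \cite{FS}, which was extended to general ordering cones in \cite{GS} and is used in multi-task learning \cite{SK}. Convergence of its trajectories was proved under convexity or quasiconvexity assumptions in \cite{AGG,AG}.

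Optimal values need not be attained. For that situation Tuyen, Bae and Kim \cite{TBK} obtained Karush--Kuhn--Tucker (KKT) conditions at infinity for minimax and vector problems, by means of the subdifferentials at infinity of \cite{KNP}. These conditions concern suitably chosen unbounded sequences, and they leave open what a descent process does. {\em Does steepest descent single out one point, or one direction at infinity, at which optimality conditions can be written?}

For $m=1$ the question is classical. Bounded gradient trajectories of analytic functions converge by the theorem of \L ojasiewicz, which Kurdyka \cite{Ku} extended to o-minimal structures. Thom's gradient conjecture says that their secants converge as well. It was proved by Kurdyka, Mostowski and Parusi\'nski \cite{KMP}, and extended to polynomially bounded structures in \cite{KP}. At infinity it was proved for semialgebraic functions by Grandjean \cite{Gr}, and definable potentials are treated by Do, Jentzen and Kuckuck \cite{DJK}. The recent preprints \cite{N1,N2} address the stronger property of non-oscillation.

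All of these works deal with a single potential. For $m\ge2$ the function minimized in \eqref{Px} changes with the point, and \eqref{flow} is not a gradient system. Its velocity vanishes on the Pareto critical set, where $f$ is in general not locally constant. We know of no version of the gradient conjecture in this case. We prove the following.

\begin{enumerate}[(a)]
\item If the data of \eqref{VP} are definable in an o-minimal structure, then every steepest descent curve has finite length or tends to infinity, and its radial projection has finite length (Theorem \ref{main}). The structure may contain the exponential function.
\item If, in addition, the standing assumptions and the constraint qualification of \cite{TBK} hold, then an unbounded curve driven by limiting subgradients yields KKT multipliers at infinity along its limit direction (Theorem \ref{kkt}).
\item If $\R^m_+$ is replaced by a semialgebraic ordering cone, then each of the convergence statements in (a) holds for all $C^1$ semialgebraic objectives if and only if the cone is polyhedral (Theorem \ref{cones}).
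\end{enumerate}
In particular, for the second-order cone a bounded steepest descent curve of a $C^1$ semialgebraic map can fail to converge.

We compare the curve with definable arcs through extremal points. This idea comes from \cite{Ku}, and it was used for moving sets by Daniilidis and Drusvyatskiy \cite{DD}. Our last step is a control function argument in the sense of \cite{KMP}. The additional difficulty is that the comparison is now one-sided, and is valid only for arcs on which all objectives decrease together. Lemma \ref{select} produces such arcs, and Proposition \ref{recurrent} shows that the one-sided comparison suffices. We claim no novelty for $m=1$.

Section \ref{S2} collects the tools. Statements (a) and (b) are proved in Section \ref{S3}, and (c) in Section \ref{S4}. Section \ref{S5} lists what remains open.

\section{Preliminaries}\label{S2}

\subsection{Definable functions}
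We use cell decomposition, the monotonicity theorem and definable choice freely; see \cite{DM}. Every o-minimal structure on the real field lies in its Pfaffian closure, which is again o-minimal \cite{Sp}. From now on {\em definable} refers to this larger structure. We need three facts.

\begin{enumerate}[(D1)]
\item \cite{Sp} Let $H$ be a definable $C^1$ function on an open subset of $\R^2$. Then every solution of $S'=H(u,S)$ on an interval $(u_0,\infty)$ is definable. The exponential function and the primitives of continuous definable functions of one variable are definable.
\item \cite[C.4]{DM} If $g\colon A\times\R\to\R$ is definable, then there is a definable $\psi\colon\R\to\R$ such that, for each $\lambda\in A$, we have $|g(\lambda,t)|<\psi(t)$ for all large $t$.
\item \cite{MS} If $\mathcal U$ is an ultrafilter of definable subsets of $\R^2$ and $(X_\lambda)$ is a definable family, then $\{\lambda\mid X_\lambda\in\mathcal U\}$ is definable.
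\end{enumerate}

A {\em germ} is a definable function of $u$, considered for large $u$. Inequalities between germs are meant for large $u$, and {\em integrable} means absolutely integrable near $+\infty$. Germs are $C^1$, monotone and totally ordered. A bounded germ has an integrable derivative, and an integrable germ tends to $0$. By l'H\^opital's rule,
\begin{equation}\label{hop}
|A|\le B,\ 0<B\to0\ \Rightarrow\ |A'|\le2|B'|;\qquad S\ge u\ \Rightarrow\ \tfrac12\le S'=o(S^2).
\end{equation}
If $a>0$ is integrable and $b>0$ is not, then $a=o(b)$. Moreover $a/(\int_u^\infty a)^{1/2}$ and $b/(\int^ub)^2$ are integrable, while $b/\int^ub$ is not.

\begin{lemma}\label{gap}
Let $(D_\lambda)$ be a definable family of nonnegative germs. There are an integrable germ $a>0$ and a nonintegrable germ $b>0$ such that every $\lambda$ satisfies $D_\lambda\le a$ or $D_\lambda\ge b$.
\end{lemma}
\begin{proof}
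For the pairs $(\lambda,\mu)$ with $D_\mu>0$ and $D_\lambda/D_\mu\to\infty$, apply (D2) to
$$g(\lambda,\mu,t):=\sup\{u\mid D_\lambda(u)\le t^2D_\mu(u)\},$$
with the value $0$ if the set is empty. We may take $\psi$ increasing and unbounded. Then $L:=\psi^{-1}$ tends to infinity, and $D_\lambda/D_\mu\ge L^2$ for all these pairs.

The germ $a_0:=L'L^{-3/2}$ is integrable and $b_0:=La_0$ is not. If no member of the family lies strictly between them, we are done. Otherwise let $D$ be such a member. Every other such member lies between two positive constant multiples of $D$. If $D$ is integrable, take $a=D/(\int_u^\infty D)^{1/2}$ and $b=b_0$. If it is not, take $a=a_0$ and $b=D/\int^uD$.
\end{proof}

\subsection{Cuts}
A {\em cut} $\p$ is a partition of all germs into {\em lower} and {\em upper} ones, each lower germ being smaller than each upper germ. We require that lower germs exist, and that there is no largest lower germ and no smallest upper germ. A {\em strip} of $\p$ is a set
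$$\{(u,s)\mid u>u_0,\ S_-(u)<s<S_+(u)\},$$
where $S_-$ is lower and $S_+$ is upper or $+\infty$. A {\em neighborhood} of $\p$ is a definable set containing a strip.

By cell decomposition, the neighborhoods form an ultrafilter. Hence definable functions of $(u,s)$ have limits at $\p$, and a definable property either holds {\em near $\p$}, that is, on a neighborhood, or fails near $\p$. We say that a germ $S$ {\em lies in} $U$ if $(u,S(u))\in U$ for large $u$. We write $h_S(u):=h(u,S(u))$.

Let $h>0$ be definable and tend to $0$ at $\p$. We call $h$ {\em slow} if there is no germ $h_0\to0$ with $h\le h_0(u)$ near $\p$.

\begin{lemma}\label{slow}
Let $h$ be slow at $\p$. Then upper germs exist, $\partial_sh\ne0$ near $\p$, and the following hold.
\begin{enumerate}[\rm(i)]
\item Given a neighborhood $U$, the equation $h(u,s)=\eta$ defines a germ $S_\eta$ lying in $U$ for every small constant $\eta>0$, and for every sufficiently large germ $\eta$ tending to $0$.
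\item For each definable $D(u,s)\ge0$, either $D\le a(u)$ near $\p$ with $a$ integrable, or $D\ge b(u)$ near $\p$ with $b>0$ nonintegrable.
\item Suppose that $|s-S|>a$ near $\p$ for every germ $S$ and every integrable germ $a$. Then there is one nonintegrable germ $b>0$ such that, for every germ $S$, we have $|s-S|\ge b$ near $\p$.
\end{enumerate}
\end{lemma}
\begin{proof}
If there were no upper germs, $h$ would be within $1/u$ of $\lim_{s\to\infty}h(u,s)$ near $\p$, so it would not be slow. Take a strip on which $h$ is $C^1$ and $\partial_sh$ has constant sign. This sign is not zero, since a function of $u$ alone is not slow.

(i) Choose germs $S^0,S^1$ on opposite sides of $\p$, in a smaller strip contained in $U$, with $h_{S^0}<h_{S^1}$. Near $\p$ we have $h_{S^0}<h<h_{S^1}$. Therefore $h_{S^0}\to0$, and $h_{S^1}$ has a positive limit because $h$ is slow. Now use the intermediate value theorem.

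It follows from (i) that a definable set in which $S_\kappa$ lies for arbitrarily small constants $\kappa>0$ is a neighborhood of $\p$. So (ii) follows from Lemma \ref{gap} applied to the family $D(u,S_\kappa(u))$.

(iii) Take $a,b$ from Lemma \ref{gap} for the family $|S_\kappa-S_{\kappa'}|$. Fix a small $\kappa$. The hypothesis and (i) give $|S_\kappa-S_{\kappa'}|>a$, and hence $|S_\kappa-S_{\kappa'}|\ge b$, for all small $\kappa'$. Thus $|s-S_\kappa|\ge b$ near $\p$. This settles the germs $S$ on the side of $S^1$, since each is separated from $\p$ by some $S_\kappa$. If $S$ is on the other side, then $|S_\kappa-S|\ge|S_\kappa-S_{\kappa'}|\ge b$ for every small $\kappa$. Again $|s-S|\ge b$ near $\p$.
\end{proof}

\subsection{Steepest descent curves}
We write $\partial,N$ for the limiting subdifferential and normal cone, and $\partial^c,N^c$ for those of Clarke. For $x\in\F$, let $\mathcal G(x)$ be the set of vectors
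\begin{equation}\label{G}
\sum_{i=1}^m\alpha_i\xi_i+\sum_{j=1}^p\beta_j\eta_j+\nu,\qquad \xi_i\in\partial^cf_i(x),\ \eta_j\in\partial^cg_j(x),\ \nu\in N^c_\Omega(x),
\end{equation}
where $\alpha\ge0$, $\sum_i\alpha_i=1$, $\beta\ge0$ and $\beta_jg_j(x)=0$ for all $j$.

\begin{definition}
A locally absolutely continuous curve $x\colon[0,T)\to\F$, with $0<T\le\infty$, is a {\em steepest descent curve} of \eqref{VP} if, for almost every $t$,
\begin{equation}\label{sd}
-\dot x(t)\in\mathcal G(x(t))\quad\text{and}\quad\frac{d}{dt}f_i(x(t))\le-\|\dot x(t)\|^2\quad(i=1,\dots,m).
\end{equation}
\end{definition}

Assume that the data are definable. The projection formula \cite{BDLS} says that Clarke subgradients project to the gradients along the strata of a Whitney stratification, and that Clarke normals are orthogonal to these strata. An absolutely continuous curve is tangent at almost every time to the stratum that contains it. This gives the following chain rule; see \cite[Sections 5 and 6]{DDKL}.

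\begin{lemma}\label{chain}
Let the data be definable and let $y(\cdot)$ be an absolutely continuous curve in $\F$. For almost every $t$ and every choice in \eqref{G} at $y(t)$,
$$\langle\xi_i,\dot y\rangle=\frac{d}{dt}f_i(y),\qquad\beta_j\langle\eta_j,\dot y\rangle=0,\qquad\langle\nu,\dot y\rangle=0.$$
In particular, $\langle\xi,\dot y\rangle\le\max_i\frac{d}{dt}f_i(y)$ for all $\xi\in\mathcal G(y(t))$.
\end{lemma}

\begin{remark}
By Lemma \ref{chain}, \eqref{sd} makes $-\dot x$ the element of least norm of $\mathcal G(x)$. If $f$ is $C^1$ and there are no constraints, then \eqref{sd} is equivalent to \eqref{flow}. The field in \eqref{flow} is continuous, so solutions start from every point.
\end{remark}

\section{Limit directions and optimality conditions at infinity}\label{S3}

\begin{theorem}\label{main}
Assume that $\Omega$ is closed, that the $f_i$ and $g_j$ are locally Lipschitz, and that all of them are definable in one o-minimal structure. Let $x\colon[0,T)\to\F$ be a steepest descent curve that is not eventually constant. Then one of the following holds as $t\to T$.
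\begin{enumerate}[\rm(i)]
\item The curve has finite length and converges to a point $\bar x$ that it does not reach. The curve $(x-\bar x)/\|x-\bar x\|$ has finite length.
\item $\|x(t)\|\to\infty$, and $x/\|x\|$ has finite length on some interval $[t_0,T)$.
\end{enumerate}
\end{theorem}

The proof occupies the next three subsections, in which the curve is fixed.

\subsection{Admissible arcs}
Put $E(t):=\int_0^t\|\dot x\|^2$, which is finite by \eqref{sd}. Choose an increasing definable diffeomorphism $\tau\colon[0,\infty)\to[0,E(T^-))$, and define a new parameter $u$ by $\tau(u)=E(t)$. The reparametrized curve $x(u)$ is locally absolutely continuous, with $x'=\tau'\dot x/\|\dot x\|^2$ almost everywhere. By \eqref{sd}, each $f_i(x(u))+\tau(u)$ is nonincreasing. Define $G=(G_1,\dots,G_m)$ by
$$G_i(u,y):=\exp\big(f_i(y)+\tau(u)\big)-\lim_{r\to\infty}\exp\big(f_i(x(r))+\tau(r)\big).$$

Let $\PP$ be the definable set of {\em states} $(u,y,w)$ such that $y\in\F$, $G(u,y)\ge0$, and $w=-\tau'(u)\xi/\|\xi\|^2$ for some $\xi\in\mathcal G(y)\setminus\{0\}$. An {\em admissible arc} is a definable curve $u\mapsto(u,y(u),w(u))\in\PP$, given for large $u$, along which every $G_i$ is nonincreasing. We have two properties.

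\begin{enumerate}[(A1)]
\item $(u,x(u),x'(u))\in\PP$ for almost every large $u$, and $G(u,x(u))\to0$.
\item On every admissible arc, $\|w\|^2\le\langle w,y'\rangle$ for large $u$.
\end{enumerate}

Property (A1) is clear. On an admissible arc $(f_i\circ y)'\le-\tau'$ for all $i$, so Lemma \ref{chain} gives $\langle\xi,y'\rangle\le-\tau'$. Multiplying by $-\tau'/\|\xi\|^2$ gives (A2).

Both properties survive definable increasing changes of $u$ and definable conformal changes of $y$, provided that $w$ is transformed as a velocity. We may also replace $\PP$ by any definable subset that satisfies (A1).

The convergence in (A1) could be slower than any germ. So we can only impose $\|G\|\le\delta$ with $\delta$ constant, and this does not make an arc admissible. The next lemma removes this difficulty.

\begin{lemma}\label{select}
Let $\p$ be a cut and let $\Theta$ be a bounded definable map on $\PP$. Let $z(u,s,\delta)$ be a definable family of states with first coordinate $u$ and with $\|G(z)\|\le\delta$. Assume that, for each $\delta_*>0$, it is defined near $\p$ for all $\delta\ge\delta_*$.

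Then there are $\delta_0>0$, a strip $U$, and a definable function $h\ge u^{-1/4}$ on $U$ tending to $0$ at $\p$, with the following property. If a germ $S$ lies in $U$ and $h_S\to0$, then
$$u\mapsto z\big(u,S(u),\delta_0+h_S(u)^2\big)$$
is an admissible arc, and along it $\|\Theta'\|=o(|h_S'|)$. If $z$ does not depend on $s$, neither does $h$.
\end{lemma}
\begin{proof}
Let $Z:=(G,\Theta)\circ z$, and let $c(\delta)$ be the limit of $Z(\cdot,\cdot,\delta)$ at $\p$. By (D3), $c$ is definable. Its first $m$ components satisfy $0\le c_i(\delta)\le\delta$. Hence, on some interval $(0,\delta_1)$, the map $c$ is $C^1$, and each $c_i$ with $i\le m$ either vanishes or has a positive derivative.

There are finitely many definable functions of $(u,s)$ between which all components of $Z(u,s,\cdot)$ are monotone. Choose $J=[\delta_0,\delta_0']\subset(0,\delta_1)$, with $\delta_0<\delta_0'$, containing none of their limits at $\p$. Near $\p$ the components are then monotone on $J$. They converge pointwise to continuous functions, so they converge uniformly. That is,
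$$\varepsilon(u,s):=\sup_{\delta\in J}\|Z(u,s,\delta)-c(\delta)\|$$
tends to $0$ at $\p$. Put $h:=(\varepsilon+1/u)^{1/4}$.

Along the stated arc, $Z=c(\delta_0+h_S^2)+O(h_S^4)$. Thus $G_i\to c_i(\delta_0)$. Moreover $G_i\ge c_i(\delta_0)$ for large $u$: this follows from $G\ge0$ if $c_i=0$, and from $c_i'>0$ otherwise. A germ that is at least its limit is nonincreasing, so the arc is admissible. Finally, $\Theta$ differs from its limit by $O(h_S^2)$, and \eqref{hop} gives $\|\Theta'\|=O(h_S|h_S'|)$.
\end{proof}

\begin{lemma}\label{uniform}
Let $\mu\colon\PP\to[0,\infty)$ be definable and integrable along every admissible arc. Then there is an integrable germ $v>0$ such that $\mu(u,x(u),x'(u))\le v(u)$ for almost every large $u$.
\end{lemma}
\begin{proof}
Let $M(u,\delta)$ be the supremum of $\min\{\mu,1\}$ over the states with first coordinate $u$ and $\|G\|\le\delta$. By (A1) and definability, such states exist for all large $u$. Choose one, $z(u,\delta)$, with $\mu\ge M/2$. Apply Lemma \ref{select} with any cut, treating $s$ as a dummy variable. Along the resulting admissible arc,
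$$M(u,\delta_0)\le M(u,\delta_0+h^2)\le2\mu.$$
So $M(\cdot,\delta_0)$ is integrable, and in particular eventually less than $1$. By (A1), $v:=M(\cdot,\delta_0)+u^{-2}$ has the required property.
\end{proof}

Apply Lemma \ref{uniform} to $\mu=2\|w\|/(1+\|y\|^2)$. On an admissible arc (A2) gives $\|w\|\le\|y'\|$. So $\mu$ is at most the speed of the stereographic image of $y$, which is a bounded definable curve. Therefore the stereographic image of $x|_{[u,\infty)}$ has length at most $\int_u^\infty v$.

It follows that either $x$ has finite length and a limit $\bar x$, or $\|x\|\to\infty$. In the first case $x(u)\ne\bar x$, because $f_1(x(u))$ is strictly decreasing. Introduce the conformal coordinates $(s,\theta)\in\R\times\mathbb S^{n-1}$ by
$$y=\bar x+\exp(-s)\,\theta\quad\text{in the first case},\qquad y=\exp(s)\,\theta\quad\text{in the second}.$$
Write $(s(u),\theta(u))$ for our curve and $w=(w_s,w_\theta)$. It remains to prove that $\theta(u)$ has finite length.

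\subsection{Localization of the radius}
The length estimate bounds $s(u)$ from below by a germ that tends to infinity. Taking this germ as the new parameter and shrinking $\PP$, we may assume that $s\ge u$ on $\PP$.

Consider an admissible arc with $s$-coordinate $S$. Since $w_s^2-w_sS'\ge S'(w_s-S')$, property (A2) gives
\begin{equation}\label{star}
w_s\le S'+\frac{\|\theta'\|^2-\|w_\theta\|^2}{2S'}\le S'+\|\theta'\|^2,
\end{equation}
where $\theta'$ is taken along the arc. By \eqref{hop} we get $w_s\le S^2$. Applying Lemma \ref{uniform} to the indicator function of $\{w_s>s^2\}$, we may therefore assume that
\begin{equation}\label{norm}
s\ge u\quad\text{and}\quad w_s\le s^2\quad\text{on }\PP.
\end{equation}

\begin{lemma}\label{Lambda}
Let $\p$ be a cut such that, for every $\delta>0$, each $(u,s)$ near $\p$ carries a state with $\|G\|\le\delta$. Then there are a strip $U$ and definable $C^1$ functions $\Lambda$ and $h>0$ on $U$, with $h\to0$ at $\p$, such that:
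\begin{enumerate}[\rm(i)]
\item $s'(u)\le\Lambda(u,s(u))$ for almost every large $u$ with $(u,s(u))\in U$;
\item $\Lambda(u,S)<S'+|h_S'|^2$ for every germ $S$ that lies in $U$ and has $h_S\to0$.
\end{enumerate}
If $h$ is not slow, then $U$ and an integrable germ $v>0$ can be chosen so that
\begin{equation}\label{fast}
\Lambda(u,S)<S'+v^2\quad\text{for every germ $S$ lying in }U.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Lambda_\delta(u,s)$ be the supremum of $w_s$ over the states at $(u,s)$ with $\|G\|\le\delta$. It is finite by \eqref{norm}, and it is nondecreasing in $\delta$. Choose such a state $z(u,s,\delta)$ with $w_s\ge\Lambda_\delta-u^{-3}$. Apply Lemma \ref{select} with $\Theta=\theta$, put $\Lambda:=\Lambda_{\delta_0}$, and shrink $U$ so that $\Lambda$ and $h$ are $C^1$.

Statement (i) follows from (A1). Along the arc of Lemma \ref{select}, inequality \eqref{star} gives $\Lambda(u,S)\le S'+o(|h_S'|^2)+u^{-3}$. Since $h_S\ge u^{-1/4}$, \eqref{hop} gives $u^{-3}=o(|h_S'|^2)$. This proves (ii). If $h$ is not slow, shrink $U$ so that $h\le h_0(u)\to0$ on $U$, and take $v=2|h_0'|$.
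\end{proof}

\begin{proposition}\label{recurrent}
There are a germ $S$ and an integrable germ $e$ such that $|s(u)-S(u)|\le e(u)$ for arbitrarily large values of $u$.
\end{proposition}
\begin{proof}
Suppose not. By continuity, $s(u)$ is eventually above or eventually below each germ. This defines a cut $\p$, and $(u,s(u))$ eventually stays in each of its neighborhoods. By (A1), Lemma \ref{Lambda} applies and gives $U,\Lambda,h$.

{\em Step 1: upper germs exist.} Otherwise $h$ is not slow by Lemma \ref{slow}, so \eqref{fast} holds. Apply Lemma \ref{gap} to the functions $s\mapsto1/\max\{\Lambda(u,s),1\}$, with $u$ as the parameter of the family. Since $\p$ lies above all germs, one of the inequalities
$$\max\{\Lambda,1\}\le1/b(s),\qquad\max\{\Lambda,1\}\ge1/a(s)$$
holds near $\p$. The first gives $\int^{s(u)}b\le u+O(1)$, which bounds $s(u)$ from above by a germ. The second gives $a(S)(S'+1)\ge1$ for all large germs $S$. Then $a(S)S'\ge1/3$, which contradicts the integrability of $a$.

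{\em Step 2: a uniform error term.} We claim that there are positive germs $e$ and $v$, with $v$ integrable, such that
\begin{gather}
|s(u)-S(u)|\ge e(u)\ \text{ eventually, for every germ }S,\label{far}\\
H(u,S)<S'\ \text{ for every germ $S$ lying in $U$ with }h_S\to0,\label{strict}
\end{gather}
where $H(u,s):=\Lambda(u,s)-e(u)v(u)$.

If $h$ is not slow, take $U$ and $e=v$ as in \eqref{fast}. Then \eqref{far} is our assumption, and $h_S\to0$ for all $S$ lying in $U$. If $h$ is slow, take $e=b$ from Lemma \ref{slow}(iii) and $v=b/(\int^ub)^2$. Since $h_S'$ is integrable, $|h_S'|^2\le(b/\int^ub)^2=ev$. This proves the claim.

{\em Step 3: absorbing the error.} Shrink $U$ so that $\partial_s\Lambda-e'/e$ is nonnegative throughout $U$ or nonpositive throughout $U$. Put $k(u):=\int_u^\infty v$ in the first case, and $k(u):=\int_u^\infty v-\frac12$ in the second. For large $u$ we have $|k|<1$ and $k\,(\partial_s\Lambda-e'/e)\ge0$.

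Let $\hat s(u):=s(u)+k(u)e(u)$. By \eqref{far}, $\hat s$ defines the same cut $\p$. The mean value theorem gives, almost everywhere,
\begin{equation}\label{sub}
\hat s'\le\Lambda(u,s)+ke'-ve\le\Lambda(u,\hat s)-ve=H(u,\hat s).
\end{equation}

{\em Step 4: the contradiction.} Suppose first that $h$ is not slow, or that it is slow with $\partial_sh<0$ on $U$. Then $h_S\to0$ for every upper germ $S$ lying in $U$. Fix one such germ $S_+$. For large $u_0$, solve
$$S'=H(u,S),\qquad S(u_0)=\hat s(u_0).$$
By \eqref{sub}, \eqref{strict} and the comparison principle, $\hat s\le S<S_+$. So $S$ exists for all $u\ge u_0$, and it is a germ by (D1). It is an upper germ lying in $U$, which contradicts \eqref{strict}.

After shrinking $U$, the only other case is that $h$ is slow with $\partial_sh>0$. Put $A:=\partial_uh+H\,\partial_sh$. By Lemma \ref{slow}(ii), near $\p$ either $A\le-b_1(u)$ with $b_1>0$ nonintegrable, or $A\ge-a_1(u)$ with $a_1>0$ integrable.

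In the first case \eqref{sub} gives $\frac{d}{du}h(u,\hat s)\le-b_1$, although $h>0$. In the second case Lemma \ref{slow}(i) gives a germ $\eta\to0$, with $\eta\ge(\int_u^\infty a_1)^{1/2}$, such that $S_\eta$ lies in $U\cap\{A\ge-a_1\}$. By \eqref{strict}, $\eta'>A(u,S_\eta)\ge-a_1$. But \eqref{hop} gives $-\eta'/a_1\to\infty$, a contradiction.
\end{proof}

\begin{proposition}\label{confined}
There are a germ $S$ and an integrable germ $e>0$ such that $|s(u)-S(u)|\le e(u)$ for all large $u$.
\end{proposition}
\begin{proof}
Take $S$ and $e_0$ from Proposition \ref{recurrent}. Let $\p_+$ and $\p_-$ be the cuts with strips $\{a<\pm(s-S)<b\}$, where $a>0$ is integrable and $b>0$ is not. Lemma \ref{slow}(ii) fails at these cuts for $D=|s-S|$. Hence neither cut admits a slow function.

For an integrable germ $e_1>e_0$, put $q:=(s-S)/e_1$ and $B_\pm:=\{1\le\pm q\le2\}$. If $e_1$ is large enough, the tail of $B_\pm$ is contained in any prescribed neighborhood of $\p_\pm$. We show that at late times the curve crosses neither band in the direction of increasing $q$.

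If the hypothesis of Lemma \ref{Lambda} fails at $\p_\pm$, then by (A1) the curve spends a null set of late times in $B_\pm$. So it cannot cross this band. Otherwise take $U$ and $v$ from \eqref{fast}, and choose $e_1\ge v$ so large that the tail of $B_\pm$ lies in $U$. While the curve is in $B_\pm$, its coordinate $q$ satisfies
$$q'\le\frac{\Lambda(u,s)-S'}{e_1}-\frac{(s-S)e_1'}{e_1^2}.$$
The maximum of the right side over the band is attained on a germ $S_1$. By \eqref{fast}, this maximum is at most $|((S_1-S)/e_1)'|+v$, which is integrable. So $q$ cannot increase by $1$ inside the band at late times.

Now $|q|<1$ at arbitrarily late times. After such a time $q$ cannot reach $2$. If it reached $-2$, it could not return above $-1$. Thus $e=2e_1$ works.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Proposition \ref{confined} gives a germ $S$ with $|s(u)-S(u)|\le1$ for large $u$. Take $S-1$ as the new parameter, and shrink $\PP$ so that $u\le s\le u+2$ on it. As before, we may assume \eqref{norm} in this parameter. Apply Proposition \ref{confined} a second time, and shrink $\PP$ so that $|s-S|\le e$ on it, with $e$ integrable in the new parameter.

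On $\PP$ define
$$q:=\frac{s-S}{e}\in[-1,1],\qquad q^\bullet:=\frac{w_s-S'}{e}-\frac{(s-S)e'}{e^2}.$$
Along our curve, $q^\bullet$ is the derivative of $q$. Let $\mu$ be the least nonnegative number such that
$$q^\bullet+\frac{\|w_\theta\|^2}{4e}\le\mu+\frac{\mu^2}{e}.$$
This is a definable function on $\PP$.

On an admissible arc, the derivative of the $s$-coordinate tends to $1$, since $s-u$ is bounded. The first inequality in \eqref{star} then gives
$$q^\bullet\le q'+\frac{\|\theta'\|^2-\|w_\theta\|^2/4}{e}.$$
Hence $\mu\le|q'|+\|\theta'\|$ along the arc, and this is integrable. By Lemma \ref{uniform}, there is an integrable germ $v>0$ such that our curve satisfies
$$q'+\frac{\|\theta'\|^2}{4e}\le v+\frac{v^2}{e}$$
for almost every large $u$. Multiplying by the bounded germ $\chi:=e/(e+v)$, we get
$$(\chi q)'+\frac{\|\theta'\|^2}{4(e+v)}\le|\chi'|+v.$$
The function $\chi q$ is bounded and the right side is integrable. So $\|\theta'\|^2/(e+v)$ is integrable. Since $e+v$ is integrable, the Cauchy--Schwarz inequality shows that $\|\theta'\|$ is integrable. The proof is complete. \qed

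\subsection{KKT conditions along the limit direction}
Following \cite{KNP,TBK}, let $\partial f_i(\infty)$, $\partial g_j(\infty)$ and $N_\Omega(\infty)$ be the outer limits of $\partial f_i(x)$, $\partial g_j(x)$ and $N_\Omega(x)$ as $x\to\infty$. A function is {\em Lipschitz at infinity} if it is Lipschitz outside a ball. The condition (CQ) of \cite{TBK} is
$$\Big[\,\beta\ge0,\quad0\in\sum_j\beta_j\partial g_j(\infty)+N_\Omega(\infty)\,\Big]\ \Longrightarrow\ \beta=0.$$

\begin{theorem}\label{kkt}
In addition to the hypotheses of Theorem \ref{main}, assume that the $f_i$ and $g_j$ are Lipschitz at infinity, that $\max_if_i$ is bounded from below on $\F$, and that {\rm(CQ)} holds. Suppose that the curve is unbounded, and that it satisfies \eqref{sd} with limiting subgradients and normals in \eqref{G}.

Then $d:=\lim_{t\to T}x(t)/\|x(t)\|$ exists. Moreover, along some sequence $t_k\to T$, the terms of \eqref{G} converge to
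$$\alpha\in\R^m_+\setminus\{0\},\quad\beta\in\R^p_+,\quad\xi_i\in\partial f_i(\infty),\quad\eta_j\in\partial g_j(\infty),\quad\nu\in N_\Omega(\infty),$$
and these limits satisfy
$$\sum_i\alpha_i\xi_i+\sum_j\beta_j\eta_j+\nu=0,\qquad\langle\xi_i,d\rangle\le0,\qquad\alpha_i\langle\xi_i,d\rangle=\beta_j\langle\eta_j,d\rangle=\langle\nu,d\rangle=0.$$
\end{theorem}
\begin{proof}
By \eqref{sd} and the lower bound, $\int_0^T\|\dot x\|^2<\infty$. By Theorem \ref{main}, $\|\dot\theta\|$ is integrable and $s=\log\|x\|\to\infty$. So there are times $t_k\to T$, at which \eqref{sd} and Lemma \ref{chain} hold, with $\dot s>0$ and $\|\dot\theta\|+\|\dot x\|^2\le\dot s/k$. Since $\dot s\le\|\dot x\|/\|x\|$, along these times
$$\|x\|\,\|\dot x\|\to0\quad\text{and}\quad\dot x/\|\dot x\|\to d.$$

Write $-\dot x(t_k)$ in the form \eqref{G}. The subgradients are bounded. If the multipliers $\beta^k$ were unbounded, dividing by $\|\beta^k\|$ and passing to the limit would contradict (CQ). Hence all terms converge along a subsequence, which gives the first relation.

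At time $t_k$, \eqref{sd} and Lemma \ref{chain} give $\langle\xi_i^k,\dot x\rangle\le0$ and $\beta_j^k\langle\eta_j^k,\dot x\rangle=\langle\nu^k,\dot x\rangle=0$. Divide by $\|\dot x\|$ and let $k\to\infty$. Pairing the first relation with $d$ then gives $\alpha_i\langle\xi_i,d\rangle=0$ for each $i$.
\end{proof}

\section{Vector optimization problems with general ordering cones}\label{S4}

Let $K\subset\R^m$ be a closed, convex, pointed cone, and fix $\mathbf e\in\mathrm{int}\,K$. Put
$$B:=\{a\in K^*\mid\langle a,\mathbf e\rangle=1\},\qquad\psi(y):=\min_{a\in B}\langle a,y\rangle,$$
where $K^*$ is the dual cone. Then $K=\{\psi\ge0\}$ and $\psi(y+t\mathbf e)=\psi(y)+t$. For a $C^1$ map $F\colon\R^n\to\R^m$, the steepest descent field of \cite{GS} is
$$V(x):=\operatorname*{argmax}_{w}\Big\{\psi\big(-DF(x)w\big)-\tfrac12\|w\|^2\Big\}.$$
It is continuous, and $-V(x)$ is the element of least norm of $DF(x)^{\top}B$. If $\psi(-DF(x)w)>0$ for some $w$, then $V(x)\ne0$, and $V(x)$ maximizes $\psi(-DF(x)w)/\|w\|$. A {\em trajectory} is a solution of $\dot x=V(x)$ on $[0,\infty)$. Along it, $\frac{d}{dt}\langle a,F(x)\rangle\le-\|\dot x\|^2$ for all $a\in B$.

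\begin{theorem}\label{cones}
If $K$ is semialgebraic, then the following are equivalent.
\begin{enumerate}[\rm(i)]
\item $K$ is polyhedral.
\item For every $n$ and every $C^1$ semialgebraic $F$, each bounded trajectory converges.
\item For every $n$ and every polynomial $F$, each trajectory that converges to a point $\bar x$ without reaching it has convergent secants $(x-\bar x)/\|x-\bar x\|$.
\item For every $n$ and every Lipschitz $C^1$ semialgebraic $F$, each trajectory that tends to infinity has a limit direction.
\end{enumerate}
If $K$ is not polyhedral, then {\rm(ii)--(iv)} already fail for $n=2$, and {\rm(iii)} fails for a map of degree at most six.
\end{theorem}
\begin{proof}
If $K$ is polyhedral, then $B$ is a polytope with vertices $a_i$, and $V$ is the field \eqref{flow} of the objectives $\langle a_i,F\rangle$. So Theorem \ref{main} gives (ii)--(iv). From now on assume that $K$ is not polyhedral.

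{\em Step 1: a curved piece of the cone.} The concave semialgebraic function $\psi$ is $C^3$ on finitely many open cells with dense union. If its Hessian vanished on all of them, $\psi$ would be a minimum of finitely many linear forms. Hence there are $y_0,y_1$ with $D^2\psi(y_0)(y_1,y_1)=-2$. Adding multiples of $\mathbf e$, we arrange that $\psi(y_0)=0$ and $D\psi(y_0)y_1=0$. By homogeneity $y_0\ne0$, and since $K$ is pointed, $\psi(-y_0)<0$. For $t_0>0$ and small $|t_1|/t_0$,
\begin{equation}\label{model}
\psi(t_0y_0+t_1y_1+t_2\mathbf e)=t_2-t_0\,\omega(t_1/t_0),
\end{equation}
where $\omega$ is $C^3$, $\omega(0)=\omega'(0)=0$ and $\omega''(0)=2$.

{\em Step 2: the map.} Let $(r,\phi)$ be polar coordinates in $\R^2$, and put
$$P:=2-\sin2\phi,\qquad M:=1+\cos2\phi,\qquad Q:=MP/2.$$
The mean value of $MM'P$ is $1$. So there is a trigonometric polynomial $W$, of degree at most three in $2\phi$, with $W'=MM'P-1$. Define
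$$Y(\rho,\phi):=\rho^2P\,y_0+\rho^4Q\,y_1+\rho^6W\mathbf e.$$
A velocity with $\dot\rho=-\sigma\rho$ and $\dot\phi=\eta$ has descent rate $\psi(-\dot Y)=\rho^6R_\rho(\phi;\sigma,\eta)$, where
$$R_\rho(\phi;\sigma,\eta):=\rho^{-6}\psi\big(\sigma\rho\,\partial_\rho Y-\eta\,\partial_\phi Y\big).$$
This function is concave and positively homogeneous in $(\sigma,\eta)$. By \eqref{model}, as $\rho\to0$ it converges to
$$R_0(\phi;\sigma,\eta)=6W\sigma-W'\eta-\frac{(4Q\sigma-Q'\eta)^2}{2P\sigma-P'\eta}.$$
The convergence is in $C^1$ with respect to $(\sigma,\eta)$ near $(1,0)$, uniformly in $\phi$. The decisive identity is
\begin{equation}\label{torque}
\partial_\eta R_0(\phi;1,0)=-W'+2MQ'-M^2P'=-W'+MM'P=1.
\end{equation}

Put $\Gamma(\phi):=R_0(\phi;1,0)=6W-2M^2P$. By \eqref{torque}, there is a small $\eta_0>0$ with $R_0(\phi;1,\eta_0)\ge\Gamma(\phi)+\eta_0/2$ for all $\phi$. This is unaffected by adding a constant to $W$, and we choose that constant so that $\min\Gamma=-\eta_0/4$.

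Let $\zeta\ge0$ be a $C^1$ semialgebraic function on the circle, possibly zero, with support contained in $\{\Gamma<0\}$. Set
$$F(r\cos\phi,r\sin\phi):=Y(\rho,\phi),\qquad\rho:=\max\{r-\zeta(\phi),0\}.$$
The map $F$ is semialgebraic and is $C^1$ away from the origin. Near the origin $F=O(r^2)$. Also $DF=0$ where $r\le\zeta$, and $\|DF\|=O(r+|\zeta'(\phi)|)$ where $\zeta<r$. Since $\zeta'$ vanishes on $\{\zeta=0\}$, the map $F$ is $C^1$ on $\R^2$. For $\zeta=0$ it is a polynomial map of degree at most six.

{\em Step 3: the angle increases.} Let $\rho>0$ be small. Then $R_\rho(\phi;1,\eta_0)>0$, so $V\ne0$. Also $R_\rho(\phi;-1,0)<0$, because $\psi(-y_0)<0$. We claim that $\dot\phi>0$.

Suppose that $R_\rho(\phi;1,0)\le0$, as is the case on the support of $\zeta$. The convex set $\{R_\rho>0\}$ contains $(1,\eta_0)$ and misses the line $\eta=0$. So it lies in $\{\eta>0\}$, and the claim follows.

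Otherwise $\zeta=0$ near $\phi$, and the direction of $V$ maximizes $R_\rho/(\sigma^2+\eta^2)^{1/2}$. By concavity and homogeneity,
$$R_\rho(\phi;\sigma,\eta)\le R_\rho(\phi;1,0)\,\sigma+\partial_\eta R_\rho(\phi;1,0)\,\eta,$$
and the last coefficient is positive by \eqref{torque}. So the quotient is at most $R_\rho(\phi;1,0)$ when $\eta\le0$, whereas it is larger at $(1,\eta)$ for small $\eta>0$. The claim follows again.

{\em Step 4: the angle is unbounded.} Choose $a\in B$ with $\langle a,y_0\rangle>0$. For small $\rho$, the function $\langle a,F\rangle$ is comparable to $\rho^2$, and it decreases along solutions at rate at least $\|V\|^2$. Hence a solution that starts at a small $\rho>0$ keeps $\rho$ small. Since $V\neq0$ there, $\rho\to0$ at the end of the maximal interval $[0,T)$ on which $\rho>0$.

Suppose that $\phi$ has a finite limit $\phi_*$. As $-\log\rho\to\infty$, there are times $t_k\to T$ at which $\sigma>0$ and $\eta/\sigma\to0$. Since $R_\rho>0$ along the solution, $\Gamma(\phi_*)\ge0$, so $\zeta=0$ near $\phi_*$. Passing to the limit in the maximizing property of $V$ gives
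$$\Gamma(\phi_*)\ge R_0(\phi_*;1,\eta)/(1+\eta^2)^{1/2}$$
for all small $\eta$. This contradicts \eqref{torque}. Therefore $\phi\to\infty$.

{\em Step 5: the three counterexamples.} If $\zeta\ne0$, the solution is bounded and accumulates at every point of the curve $r=\zeta(\phi)$. Its speed is bounded, so $T=\infty$. Thus (ii) fails.

If $\zeta=0$, the solution spirals to the origin, and $T=\infty$ because $\|V(x)\|=O(\|x\|)$. Thus (iii) fails.

Finally, take $\zeta=0$ and multiply $F(x/\|x\|^2)$ by a $C^1$ semialgebraic function that vanishes near $0$ and equals $1$ for $\|x\|\ge1$. The result is a Lipschitz $C^1$ semialgebraic map. Inversion is conformal, so it carries the preceding spiral to a solution for this map, up to a change of time. This solution spirals to infinity, which takes infinite time because its speed is bounded. Thus (iv) fails.
\end{proof}

\section{Conclusions}\label{S5}

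For finitely many definable locally Lipschitz objectives, steepest descent ends at one point or in one direction at infinity. Among semialgebraic ordering cones, only the polyhedral ones guarantee this. Three questions are not settled here:
\begin{enumerate}[(1)]
\item whether the curves are non-oscillating for $m\ge2$;
\item whether the multipliers of Theorem \ref{kkt}, if chosen definably, converge along the whole curve;
\item whether Theorem \ref{main} has an analogue for the discrete method of \cite{FS}.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AGG} H. Attouch, G. Garrigos, X. Goudou, A dynamic gradient approach to Pareto optimization with nonsmooth convex objective functions, J. Math. Anal. Appl. 422 (2015), 741--771.
\bibitem{AG} H. Attouch, X. Goudou, A continuous gradient-like dynamical approach to Pareto-optimization in Hilbert spaces, Set-Valued Var. Anal. 22 (2014), 189--219.
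\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis, M. Shiota, Clarke subgradients of stratifiable functions, SIAM J. Optim. 18 (2007), 556--572.
\bibitem{DD} A. Daniilidis, D. Drusvyatskiy, Sweeping by a tame process, Ann. Inst. Fourier 67 (2017), 2201--2223.
\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee, Stochastic subgradient method converges on tame functions, Found. Comput. Math. 20 (2020), 119--154.
\bibitem{DJK} T. Do, A. Jentzen, B. Kuckuck, On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials, arXiv:2610.29211 (2026).
\bibitem{DM} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497--540.
\bibitem{FS} J. Fliege, B. F. Svaiter, Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res. 51 (2000), 479--494.
\bibitem{GS} L. M. Gra\~na Drummond, B. F. Svaiter, A steepest descent method for vector optimization, J. Comput. Appl. Math. 175 (2005), 395--414.
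\bibitem{Gr} V. Grandjean, On the limit set at infinity of a gradient trajectory of a semialgebraic function, J. Differential Equations 233 (2007), 22--41.
\bibitem{KNP} D. S. Kim, M. T. Nguyen, T. S. Pham, Subdifferentials at infinity and applications in optimization, preprint (2023).
\bibitem{Ku} K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998), 769--783.
\bibitem{KMP} K. Kurdyka, T. Mostowski, A. Parusi\'nski, Proof of the gradient conjecture of R. Thom, Ann. of Math. 152 (2000), 763--792.
\bibitem{KP} K. Kurdyka, A. Parusi\'nski, Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture, Adv. Stud. Pure Math. 43 (2006), 137--177.
\bibitem{MS} D. Marker, C. Steinhorn, Definable types in o-minimal theories, J. Symbolic Logic 59 (1994), 185--198.
\bibitem{SK} O. Sener, V. Koltun, Multi-task learning as multi-objective optimization, Advances in Neural Information Processing Systems 31 (2018).
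\bibitem{Sp} P. Speissegger, The Pfaffian closure of an o-minimal structure, J. Reine Angew. Math. 508 (1999), 189--211.
\bibitem{TBK} N. V. Tuyen, K. D. Bae, D. S. Kim, Optimality conditions at infinity for nonsmooth minimax programming, arXiv preprint (2024).
\bibitem{N1} Non-oscillation of real analytic gradient trajectories, arXiv:2612.21513 (2026).
\bibitem{N2} Non-oscillation of gradient trajectories for definable potentials, arXiv:2612.33902 (2026).
\end{thebibliography}

\end{document}
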